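\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\Pa}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\mU}{\mathbf U}
\newcommand{\mL}{\mathbf L}
\newcommand{\mI}{\mathbf I}

\begin{document}

\title{The Communication Cost of Distributed Adaptive Learning\\ of Graph Signals on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion strategies learn a graph signal of bandwidth $k$ by sending $k$ scalars in each direction over every link, at every iteration. This paper determines how many are needed, on every network, up to logarithmic terms. We show that, for a generic band, the link traffic of any exact strategy obeys a quadratic partition inequality in addition to the classical cut-set bound. We then prove that these two conditions are essentially sufficient. Whenever link budgets $t_e$ satisfy them, a network of $N$ nodes can reproduce the centralized least mean squares recursion, for any band, with $O(t_e\log^{5/2}k+\log N)$ scalars on link $e$. As a consequence, the cost per link is of order $\sqrt k$ on square lattices. Up to logarithms it is also $\sqrt k$ on bounded-degree expanders, where the cut-set bound is a constant, and every power of $k$ between $1/2$ and $1$ occurs on bounded-degree networks.
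\end{abstract}

\section{Introduction}

Graph signal processing studies data indexed by the vertices of a graph through the eigenvectors of an operator such as the Laplacian \cite{shuman}. Its sampling theory shows that a signal with $k$ active frequencies is determined by $k$ well-placed samples \cite{chen,tsitsvero}, and least mean squares (LMS) recursions recover such a signal from noisy streaming observations \cite{adaptive}.

Di Lorenzo, Banelli, Barbarossa, and Sardellitti \cite{source} showed that this can be done without a fusion center. Their problem involves two graphs: a \emph{processing} graph, which defines the band, and a \emph{communication} graph, which carries the messages. In their diffusion strategy, a node that wants one signal value exchanges all $k$ Fourier coefficients with its neighbors at each iteration \cite[Remark 1]{source}. This cost is the same on every communication graph. It is natural to ask which part of it is unavoidable, and how that part depends on the topology.

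Several lines of work bear on this question. Reduced-communication diffusion transmits a subset of the coefficients at each iteration and quantifies the resulting loss \cite{partial,harrane}. Subspace projection iterations use scalar messages \cite{bsb,nassif}, but they exist only for restricted pairs of topology and subspace. The same restriction affects exact projection by graph filters \cite{romero}. For lower bounds, the basic tool is the cut-set bound from the theory of codes on graphs \cite{forney}. It is exact for realizations on trees, while much less is known on graphs with cycles \cite{kashyap}. The closest result to ours that we know is due to Hu, Koutris, and Blanas \cite{hu}. They determine the cost of enumerating a Cartesian product on a \emph{tree} network, by combining a cut bound with a count of the pairs that each part of the network can produce. We know of no matching bounds for subspace estimation or projection on general networks.

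\textit{Contributions of the paper:}
\begin{enumerate}
\item We prove a \emph{partition inequality} that constrains the traffic of every exact strategy (Theorem~\ref{thm:nec}). It allows arbitrary local memory, coding, feedback, and smooth nonlinear processing.
\item We prove that the partition inequality and the cut-set bound are \emph{sufficient on every network}, link by link, up to a factor $O(\log^{5/2}k)$ and an additive term $O(\log N)$ (Theorem~\ref{thm:suf}). The resulting strategy has the same iterates as centralized LMS.
\item We show that the hypotheses of the lower bounds hold for almost all weights of the processing graph, under explicit conditions on its topology (Proposition~\ref{prop:generic}). A square-root lower bound also persists when a constant relative error is tolerated (Proposition~\ref{prop:approx}).
\item We evaluate the optimal traffic for lattices, expanders, and networks with intermediate behavior.
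\end{enumerate}
The construction draws on several known ideas. These are intersecting families as in distributed match-making \cite{mv}, dyadic square layouts as in \cite{hu}, hierarchical cut decompositions \cite{racke,rst}, moat arguments \cite{gw}, and random ball partitions \cite{ckr,frt,lee}. We prove the versions that we need.

Sec.~II describes the signal model. Sec.~III gives the traffic conditions, proves their necessity, and introduces the adaptive strategy. Sec.~IV proves sufficiency, Sec.~V works out examples, and Sec.~VI concludes.

\section{Graph Signal Processing Tools}

Let $\V=\{1,\ldots,N\}$. The processing graph is a connected undirected graph on $\V$ with positive weights. Its Laplacian $\mL$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$ and orthonormal eigenvectors $\bm u_1,\ldots,\bm u_N$. Given a set $\F$ of $k$ frequency indices, let $\mU=(U_{ij})\in\R^{N\times k}$ collect the corresponding eigenvectors. Its column space $\B$ is the \emph{band}. All signals are real.

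\begin{assumption}[Band]\label{ass:band}
$2\le k\le N/2$ and $1\in\F$, so that $\B$ contains the constant vector $\mathbf 1$.
\end{assumption}

We say that $\B$ has \emph{full spark} if any $k$ rows of $\mU$ are linearly independent.

We also need to count the free parameters of a subspace. The \emph{field} of a subspace of $\R^n$ is the extension of $\mathbb Q$ generated by the entries of its reduced echelon basis. In dimension $d$, this field has transcendence degree at most $d(n-d)\le n^2/4$. For a $k$-dimensional subspace of $\R^N$ containing $\mathbf 1$, the largest possible degree is $(k-1)(N-k)$, and it is attained outside a null set. We call $\B$ \emph{generic} if it has full spark and attains this degree.

\begin{proposition}[Typical bands]\label{prop:generic}
Fix $\F$ as in Assumption~\ref{ass:band} and a connected topology for the processing graph.
\begin{enumerate}
\item[(a)] For almost all weights, $\mL$ has simple eigenvalues and $\B$ has full spark.
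\item[(b)] Suppose the vertices can be ordered so that the first $k$ form a clique and each later vertex has at least $k-1$ earlier neighbors. Then $\B$ is generic for almost all weights.
\end{enumerate}
\end{proposition}

The proof is in Appendix~A. Part (b) covers complete graphs, as well as some graphs with fewer than $Nk$ edges.

\section{Distributed Learning under Traffic Constraints}

As in \cite{source}, node $i$ observes at time $n$
\begin{equation}\label{eq:obs}
y_i[n]=d_i[n]\,(x_i^o+v_i[n]),\qquad \bm x^o\in\B,
\end{equation}
and wants to estimate $x_i^o$. Here $d_i[n]\in\{0,1\}$ has mean $p_i$, and $v_i[n]$ has mean zero and variance $\sigma_i^2$. All these variables are independent.

\begin{assumption}[Topology]
The communication graph $\mathcal G=(\V,\mathcal E)$ is simple, undirected, and connected.
\end{assumption}

Both assumptions hold throughout. Edges of $\mathcal G$ are called \emph{links}, and $\Delta$ is its maximum degree.

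In a \emph{strategy}, each node keeps a real state vector of arbitrary finite dimension. An iteration consists of a fixed finite sequence of scalar messages between neighbors. Each message is a $C^1$ function of the sender's state, its observation, and the messages it has already received in that iteration. The new state and the estimate $x_i[n]$ are computed in the same way. These functions may depend on $d_i[n]$ and may be designed with full knowledge of $\mathcal G$ and $\B$, but they do not depend on $n$. Counting smooth real messages follows Abelson \cite{abelson}. A periodic schedule is included by regarding one period as an iteration.

The \emph{traffic} $t_e$ is the number of scalars that cross link $e$ in one iteration, counting both directions. For disjoint $A,B\subseteq\V$, let $t(A,B)$ be the total traffic on the links between them, and put $t(A)=t(A,\V\setminus A)$.

We call a strategy \emph{exact} if the following holds for at least one set $S$ of $k$ nodes whose rows in $\mU$ are independent. When precisely the nodes of $S$ sample, at all times and without noise, the states converge and the estimates tend to $\bm x^o$, for every $\bm x^o\in\B$ and every initial state. For a nonlinear strategy we also require that, for some $\bm x^o$, there is an equilibrium at which the Jacobian of the state update does not have the eigenvalue $1$. This is true of any exponentially stable equilibrium. Under the hypotheses of \cite[Theorem 1]{source}, diffusion is exact with $t_e=2k$.

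\subsection{Conditions for Adaptive Reconstruction}

Consider the following two conditions on nonnegative integers $\{t_e\}$. The \emph{cut-set condition} is
\begin{equation}\label{C1}
\boxed{\;t(A)\ge\min\{|A|,k\}\quad\text{whenever } |A|\le N/2.\;}
\end{equation}
The \emph{partition condition} requires that, for all disjoint sets $A_1,\ldots,A_m$ of at most $k$ nodes each, with union $A$,
\begin{equation}\label{C2}
\boxed{\;|A|\le t(A)+\frac4k\sum_{l=1}^m t(A_l)^2.\;}
\end{equation}
Informally, each node needs about $k$ coefficients of $\mU$ to be applied on its behalf. A set $A_l$ can make use of only about $t(A_l)^2$ coefficients, however large its memory is. At most $t(A)$ nodes can delegate their share to the outside of $A$.

\begin{theorem}[Necessity]\label{thm:nec}
The traffic of an exact strategy satisfies \eqref{C1} if $\B$ has full spark. It also satisfies \eqref{C2} if $\B$ is generic.
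\end{theorem}

\begin{proof}
Suppose first that the strategy is linear. Write the equations of an equilibrium, treating the states, the messages, the estimates, and the observations on $S$ as unknowns. They are homogeneous and linear. Those of node $i$ involve only its own variables and the messages on its links.

Each vector of observations comes from a unique $\bm x^o\in\B$. An equilibrium exists for it because the states converge. Every such equilibrium is a trajectory, and hence has estimate $\bm x^o$. The estimates that occur in solutions therefore form exactly $\B$.

For a nonlinear strategy, the implicit function theorem gives a $C^1$ family of equilibria for nearby observations, again with estimates $\bm x^o$. The linearized equations are local, and their solutions are the derivatives of this family. So they have the same property, and we use them instead.

For $A\subseteq\V$, let $\K_A\subseteq\R^A\times\R^{t(A)}$ consist of the estimates and boundary messages that extend to a solution of the equations of the nodes in $A$. Thus $\K_\V=\B$. Let $Y$ be the projection of $\K_A$ on $\R^A$, and let $Z=\{\bm x:(\bm x,\mathbf 0)\in\K_A\}$. A solution with zero boundary messages extends by zero to the whole network. Hence
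\begin{equation}\label{eq:sandwich}
Z\times\{\mathbf 0\}\subseteq\B\subseteq Y\times\R^{\V\setminus A},
\qquad \dim Y\le\dim Z+t(A).
\end{equation}
If $|A|\le N/2$, full spark gives $Z=\{\mathbf 0\}$ and $\dim Y\ge\min\{|A|,k\}$. This proves \eqref{C1}, by the usual cut-set argument \cite{forney}.

Now let $\B$ be generic and let $A_1,\ldots,A_m$ be as in \eqref{C2}. Let $\mathbb K$ be generated by the fields of the subspaces $\K_{A_l}$, and let $\tau$ be its transcendence degree. Since $|A_l|\le t(A_l)$ by \eqref{C1},
\[
\tau\le\frac14\sum_l\big(|A_l|+t(A_l)\big)^2\le\sum_l t(A_l)^2 .
\]
The space $\K_A$ is obtained from the $\K_{A_l}$ by equating and then eliminating shared messages. So $\K_A$, $Y$, and $Z$ have bases over $\mathbb K$.

If $A=\V$, this gives $\tau\ge(k-1)(N-k)\ge kN/4$, which proves \eqref{C2}. Otherwise put $z=\dim Z$ and $w=|A|-\dim Y$, so that $z+w\ge|A|-t(A)$. The span of $\mathbf 1$ and $Z\times\{\mathbf 0\}$ has dimension $z+1$. By \eqref{eq:sandwich}, $\B$ lies between this span and a space of dimension $N-w$, both with bases over $\mathbb K$. Adjoining the field of $\B$ to $\mathbb K$ therefore adds at most $(k-1-z)(N-k-w)$ to the transcendence degree. It follows that
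\[
\tau\ge(k-1)(N-k)-(k-1-z)(N-k-w)\ge(k-1)\max\{z,w\}\ge\frac k4\big(|A|-t(A)\big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:proj}
The proof uses only local linear equations whose solutions project onto $\B$. It therefore applies also to any finite protocol with a fixed schedule of $C^1$ messages that computes the projection $\mU\mU^T\bm y$, with $t_e$ denoting its total traffic.
\end{remark}

Partitioning $\V$ into single nodes in \eqref{C2} gives
\begin{equation}\label{eq:sqrt}
\max_e t_e\ge\frac{\sqrt k}{2\Delta}.
\end{equation}
A bound of nearly this size holds even without exactness. The proof is in Appendix~B.

\begin{proposition}[Approximate reconstruction]\label{prop:approx}
There are absolute constants $\delta,\gamma>0$ such that, for every $\mathcal G$ and $k$, some weighted complete processing graph has the following property for $\F=\{1,\ldots,k\}$. Suppose a linear strategy receives noiseless samples from $k$ fixed nodes and converges, for all $\bm x^o\in\B$ and all initial states, to an equilibrium with $\|\bm x-\bm x^o\|\le\delta\|\bm x^o\|$. Then $1+\Delta\max_e t_e\ge\gamma\sqrt{k/\log N}$.
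\end{proposition}

\subsection{An Adaptive Strategy on Crossing Trees}

A \emph{crossing system} consists of subtrees $R_1,\ldots,R_N$ and $T_1,\ldots,T_k$ of $\mathcal G$, such that $R_i$ contains node $i$ and every $R_i$ shares a node with every $T_j$. A tree may be a single node. The \emph{load} of a link is the number of these trees that use it.

Given such a system, store $U_{ij}$ at one common node of $R_i$ and $T_j$. Store the estimate $s_j$ of the $j$-th Fourier coefficient at a root of $T_j$. The strategy is given in Table~1.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Table 1: LMS on crossing trees}

Choose $0<\mu<2$ and any $\bm s[0]$. At each time $n\ge0$:
\begin{enumerate}
\item The root of each $T_j$ broadcasts $s_j[n]$ over $T_j$.
\item For each $i$, the products $U_{ij}s_j[n]$ are summed along $R_i$ toward node $i$, which obtains $x_i[n]$.
\item Each node $i$ broadcasts $\epsilon_i[n]=d_i[n](y_i[n]-x_i[n])$ over $R_i$.
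\item For each $j$, the products $U_{ij}\epsilon_i[n]$ are summed along $T_j$ toward its root, which sets $s_j[n+1]=s_j[n]+\mu\sum_iU_{ij}\epsilon_i[n]$.
\end{enumerate}
\end{minipage}}
\end{center}

The traffic is twice the load. With $\mathbf D[n]=\mathrm{diag}(d_i[n])$, the iterates are
\begin{equation}\label{eq:lms}
\bm x[n]=\mU\bm s[n],\qquad
\bm s[n+1]=\bm s[n]+\mu\,\mU^T\mathbf D[n]\big(\bm y[n]-\mU\bm s[n]\big).
\end{equation}
This is the centralized LMS recursion of \cite{adaptive}, and it has the same mean-square behavior. In particular, let $\nu$ be the smallest eigenvalue of $\mU^T\mathrm{diag}(p_i)\mU$. The sampling condition of \cite{source} is equivalent to $\nu>0$. The matrix $\mathbf H=\mU^T\mathbf D[n]\mU$ satisfies $\mathbf 0\preceq\mathbf H\preceq\mI$, so $(\mI-\mu\mathbf H)^2\preceq\mI-\mu(2-\mu)\mathbf H$. Hence
\[
\mathbb E\|\bm x[n+1]-\bm x^o\|^2\le\big(1-\mu(2-\mu)\nu\big)\,\mathbb E\|\bm x[n]-\bm x^o\|^2+\mu^2\sum_{i,j}p_i\sigma_i^2U_{ij}^2 .
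\]
The strategy is thus exact, and it is mean-square stable for every sampling law with $\nu>0$. What remains is to find crossing systems of small load.

\begin{theorem}[Sufficiency]\label{thm:suf}
There is an absolute constant $C$ such that, whenever $\{t_e\}$ satisfies \eqref{C1} and \eqref{C2}, the graph $\mathcal G$ has a crossing system in which every link $e$ has load at most
\[
C\big(t_e\log^{5/2}k+\log N\big).
\]
\end{theorem}

The trees do not depend on the band or on the sampling law. To combine the two theorems, let $\Phi(\mathcal G,k)$ be the least integer $q$ for which $t_e\equiv q$ satisfies \eqref{C1} and \eqref{C2}. Let $q^*(\mathcal G,\B)$ be the minimum of $\max_et_e$ over all exact strategies. Both conditions are preserved when the traffic increases, so we obtain the following.

\begin{corollary}[Optimal traffic]\label{cor:main}
For every communication graph and every generic band,
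\[
\Phi(\mathcal G,k)\le q^*(\mathcal G,\B)\le2C\big(\Phi(\mathcal G,k)\log^{5/2}k+\log N\big).
\]
The upper bound holds for every band.
\end{corollary}

A crossing system also computes $\mU\mU^T\bm y$ with traffic equal to twice its load. By Remark~\ref{rem:proj}, the same bounds hold for the cost of one in-network projection.

\begin{remark}
An iteration of Table~1 takes several hops, whereas a diffusion iteration takes one. If only one hop is allowed per observation, the four steps can be pipelined, with local buffers that give each step a fixed duration. The traffic per iteration is unchanged. If the total delay is $D$, the network then runs $D$ interleaved copies of \eqref{eq:lms}. The steady-state error is the same, and convergence is slower by the factor $D$, which is of the order of the largest tree depth.
\end{remark}

\section{Construction of the Crossing Trees}

In this section we prove Theorem~\ref{thm:suf}. We delete the links with $t_e=0$; the graph stays connected by \eqref{C1}. We first replace arbitrary cuts by a hierarchy of clusters. We then use \eqref{C2} to distribute the computation among the clusters, and \eqref{C1} to connect prescribed sets of nodes by trees. Finally, we arrange for the trees to cross.

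\subsection{A Hierarchy of Clusters}

Let $J=\lceil\log_2k\rceil$. Call a nonempty set $Q$ \emph{$j$-admissible} if it is a single node, or if $|Q|\le k$ and $t(Q)\le2^j$. Put $\Pa_{J+1}=\{\V\}$. For $j=J,\ldots,0$, let $\Pa_j$ minimize $\sum_{Q\in\Pa_j}t(Q)$ among the refinements of $\Pa_{j+1}$ into $j$-admissible sets. The members of $\Pa_0,\ldots,\Pa_J$ are the \emph{clusters}. By \eqref{C1}, every cluster has $|Q|\le t(Q)$. In particular, $\Pa_0$ consists of single nodes.

\begin{lemma}\label{lem:cover}
Every set $A$ with $|A|\le k$ and $t(A)\le k$ can be covered by clusters $Q$ with $\sum_Qt(Q)\le(4J+6)\,t(A)$.
\end{lemma}

\begin{proof}
Let $Q\in\Pa_{j+1}$ have children $Q_l\in\Pa_j$. Put $X=A\cap Q$ and $X_l=A\cap Q_l$. We claim that
\begin{equation}\label{eq:exchange}
t(X)\le2^j\quad\Longrightarrow\quad\sum_lt(X_l)\le t(X)+2\,t(X,Q\setminus X).
\end{equation}
Write $a_l=t(X_l,Q_l\setminus X_l)$ and $b_l=t(X_l,\V\setminus Q_l)$. Then
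\[
t(X_l)=a_l+b_l,\qquad t(Q_l\setminus X_l)=t(Q_l)+a_l-b_l .
\]
Let $I=\{l:b_l\ge a_l\}$ and $X'=\bigcup_{l\in I}X_l$. Delete the pieces $X_l$ with $l\notin I$ from $X$, one at a time. Each deletion changes the boundary traffic by at most $b_l-a_l<0$, so $t(X')\le t(X)$.

Now replace $Q_l$ by $Q_l\setminus X_l$ for $l\in I$, add $X'$ as a new part, and discard empty sets. All parts remain $j$-admissible. Minimality of $\Pa_j$ gives $\sum_{l\in I}(b_l-a_l)\le t(X')\le t(X)$. Therefore $\sum_l(a_l+b_l)\le t(X)+2\sum_la_l$, which implies \eqref{eq:exchange}.

Descend the hierarchy from $\V$, visiting only clusters that meet $A$. Stop at $Q\in\Pa_j$ if $Q$ is a single node or if $t(A\cap Q)>2^{j-1}$. In either case $t(Q)\le2t(A\cap Q)$. At $\V$, and at every cluster where we do not stop, \eqref{eq:exchange} applies. Each of the $J+1$ levels of descent thus increases the sum of $t(A\cap Q)$, over the current and stopped clusters, by at most $2t(A)$. The final sum is at most $(2J+3)t(A)$, and the stopped clusters cover $A$.
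\end{proof}

\subsection{Distribution of the Computation}

Put $\Lambda=\lceil20\ln k\rceil$ and give each node $\Lambda k$ \emph{tokens}.

\begin{lemma}\label{lem:tokens}
The tokens can be moved along paths so that at most $2\Lambda k\,t_e$ paths use link $e$, and each cluster $Q$ ends up holding $n(Q)\le16\Lambda\,t(Q)^2$ tokens.
\end{lemma}

\begin{proof}
We first show that, if disjoint clusters $Q$ cover a set $A$, then
\begin{equation}\label{eq:coverform}
|A|\le2t(A)+\frac{16}k\sum_Qt(Q)^2 .
\end{equation}
Let $\beta_Q=t(A\cap Q,\V\setminus A)$, so that $\sum_Q\beta_Q=t(A)$. Form $A'$ by removing from $A$ the clusters with $\beta_Q>t(Q)$. Since $|Q|\le t(Q)$, at most $t(A)$ nodes are removed. Moreover,
\[
t(A')\le\sum_{\text{kept}}\beta_Q+\sum_{\text{removed}}t(Q)\le t(A).
\]
Each kept cluster has $t(A\cap Q)\le t(Q)+\beta_Q\le2t(Q)$. Applying \eqref{C2} to the kept sets $A\cap Q$ proves \eqref{eq:coverform}.

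Build a flow network as follows. A source feeds each node with capacity $\Lambda k$. Link $e$ has capacity $2\Lambda k\,t_e$ in either direction. Each $Q\in\Pa_j$, $j\le J$, has an arc of capacity $16\Lambda t(Q)^2$ to its parent in $\Pa_{j+1}$. The members of $\Pa_0$ are identified with the nodes, and $\V\in\Pa_{J+1}$ is the sink.

Consider a cut, and let $A$ be the set of nodes on its source side. The maximal clusters whose outgoing arcs are cut are disjoint and cover $A$. By \eqref{eq:coverform}, the cut has capacity at least
\[
\Lambda k\Big(N-|A|+2t(A)+\frac{16}k\sum_Qt(Q)^2\Big)\ge\Lambda kN .
\]
So there is an integral flow of value $\Lambda kN$. Cancel opposite flows on the links and decompose it into paths.
\end{proof}

\subsection{Connecting Sets of Nodes by Trees}

We use the following consequence of the Chernoff bound. Suppose that independent random subgraphs use each link $e$ at most $m_e$ times in expectation. Then, in some outcome, every link $e$ is used at most
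\begin{equation}\label{eq:chernoff}
6m_e+2\log_2N
\end{equation}
times. Indeed, the probability of at least $u\ge6m_e$ uses is at most $2^{-u}$, and there are fewer than $N^2$ links.

\begin{lemma}\label{lem:steiner}
Let $\theta\ge1$ and let $Z_1,\ldots,Z_k\subseteq\V$ be nonempty. Suppose each set $A$ with $|A|<k$ meets at most $\theta\,t(A)$ of them. Then there are $k$ trees, the $j$-th containing $Z_j$, that use each link $e$ at most $O(\theta\,t_e\log k+\log N)$ times.
\end{lemma}

\begin{proof}
Give the links arbitrary lengths $\ell_e>0$ and put $W=\sum_et_e\ell_e$. Let $\mathrm{St}(Z)$ be the least length of a tree containing $Z$. We shall prove
\begin{equation}\label{eq:dual}
\sum_j\mathrm{St}(Z_j)\le\beta W,\qquad\beta=4+16\theta(1+2\ln k).
\end{equation}
By the minimax theorem, \eqref{eq:dual} yields random trees that use each link $e$ at most $\beta t_e$ times in expectation. Sampling them independently and using \eqref{eq:chernoff} then proves the lemma.

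Let $\rho$ be the shortest-path distance and $B(u,r)$ the closed ball. For $r>0$, join two points of $Z_j$ when their distance is at most $r$, and let $c_j(r)$ be the number of components. Kruskal's algorithm gives
\[
\mathrm{St}(Z_j)\le\int_0^\infty\big(c_j(r)-1\big)\,dr .
\]
The closed $r/2$-neighborhoods of the components are disjoint. Call a component \emph{large} if its neighborhood has at least $k$ nodes, and \emph{small} otherwise. Let $g_j(r)$ and $h_j(r)$ count the large and small components. Then $c_j-1\le(g_j-1)_++h_j$.

\textit{Large components:} If $g_j(r)\ge2$, each large neighborhood has at least $k$ nodes inside and at least $k$ outside. By \eqref{C1}, its boundary traffic is at least $k$. An oriented link $e=(u,v)$ can leave a neighborhood only when
\[
\rho(u,Z_j)\le r/2<\rho(u,Z_j)+\ell_e .
\]
Summing over both orientations gives $\int(g_j-1)_+\,dr\le4W/k$. The total over $j$ is at most $4W$.

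\textit{Small components:} Order $\V$ uniformly at random. Assign each node $u$ to the first node of $B(u,r/8)$. The nodes with a common assignment form a \emph{cell}, of diameter at most $r/4$. Call a cell \emph{sparse} if it contains a node $z$ with $|B(z,r/2)|<k$. A sparse cell has fewer than $k$ nodes, and each of its nodes $u$ has $|B(u,r/4)|<k$.

Every small component meets a sparse cell, and different components of $Z_j$ meet different cells. The hypothesis therefore gives
\begin{equation}\label{eq:small}
\sum_jh_j(r)\le\theta\sum_{M\text{ sparse}}t(M).
\end{equation}
Fix an oriented link $(u,v)$ of length $\ell$. Put $x=r/8$ and $f(x)=\ln\min\{k,|B(u,x)|\}$. We claim that, for $x\ge\ell$, the link leaves a sparse cell with probability at most $f(x+\ell)-f(x-\ell)$.

The event is impossible unless $|B(u,x+\ell)|<k$. If the first node of $B(u,x+\ell)$ lies in $B(u,x-\ell)$, then $u$ and $v$ are both assigned to it. So the probability is at most $1-|B(u,x-\ell)|/|B(u,x+\ell)|$, and the claim follows from $1-a\le-\ln a$.

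As $f$ is nondecreasing with values in $[0,\ln k]$, the integral of this probability over all $r>0$ is at most $8(\ell+2\ell\ln k)$. Take expectations in \eqref{eq:small}, integrate, and sum over both orientations. The small components contribute at most $16\theta(1+2\ln k)W$, which proves \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:suf}}

Place the tokens as in Lemma~\ref{lem:tokens}.

\textit{Step 1 (Arrays):} Call a cluster \emph{light} if it holds at most $k^2/4$ tokens. The tokens of each maximal light cluster form a \emph{tile}. Every other token forms a tile by itself.

List the $n\ge1$ tokens of a tile so that those of each subcluster are consecutive. Let $m$ be the least power of two with $m^2\ge n$; then $m\le k$. Write the list into an $m\times m$ array in Z-order, which fills the four quadrants one after another, recursively.

In this order, each aligned block of $4^p$ positions is a $2^p\times2^p$ subarray. An interval of $n'\ge1$ positions meets at most two such blocks, where $p$ is least with $4^p\ge n'$. It therefore meets at most $4\sqrt{n'}$ rows and at most $4\sqrt{n'}$ columns.

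\textit{Step 2 (Any coloring can be connected):} Color the rows of all the arrays with $k$ colors in any way, and give each token the color of its row. By Step~1, a light cluster $Q$ contains at most $4\sqrt{n(Q)}$ colors. The same bound holds for the other clusters, since there $k<2\sqrt{n(Q)}$. By Lemma~\ref{lem:tokens}, every cluster contains at most $16\sqrt\Lambda\,t(Q)$ colors.

By Lemma~\ref{lem:cover}, a set $A$ with $|A|<k$ contains at most $\theta\,t(A)$ colors, where
\[
\theta=16\sqrt\Lambda\,(4J+6)=O(\log^{3/2}k).
\]
(If $t(A)>k$, this is trivial.) If every color occurs, Lemma~\ref{lem:steiner} gives a tree through the tokens of each color, and these trees use link $e$ at most
\[
L_e=O\big(t_e\log^{5/2}k+\log N\big)
\]
times in total. The same conclusion holds for colorings of the columns.

\textit{Step 3 (Coloring the rows):} Treat the tiles one at a time. Give the rows of a tile distinct colors, matching longer rows with colors that so far have fewer tokens. A row holds at most $k$ tokens, so the token counts of any two colors always differ by at most $k$. The final average count is $\Lambda N\ge2\Lambda k$. Hence each color has at least $\Lambda k$ tokens. Also, two tokens of the same color never share a column of an array.

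Take the trees of Step~2 for this coloring. For each tree, fix a closed walk that traverses each of its links twice. Order the tokens of that color cyclically, according to the first visit of the walk to their nodes, breaking ties arbitrarily. The \emph{window} of a token consists of that token and the next $\Lambda k-1$. Its \emph{segment} is the part of the walk from the first to the last token of the window.

Each token belongs to $\Lambda k$ windows, and each step of a walk belongs to at most $\Lambda k$ segments. Thus link $e$ lies in at most $2\Lambda kL_e$ segments.

\textit{Step 4 (Labeling the columns):} Give each column of each array an independent uniform label in $\{1,\ldots,k\}$. A window meets $\Lambda k$ distinct columns, so it misses some label with probability at most $k\exp(-\Lambda)$. Each column holds at most $k$ tokens. Hence a window shares a column with at most $\Lambda^2k^3$ windows, including itself.

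By the Lov\'asz local lemma \cite{alon}, events of probability at most $p$, each mutually independent of all but $d$ others, can all be avoided if $\exp(1)\,p\,(d+1)\le1$. Our choice of $\Lambda$ gives $\Lambda^2k^4\exp(1-\Lambda)\le1$. So there is a labeling in which every window contains every label.

Apply Step~2 to this labeling of the columns. Let $T_j$ be the tree through the tokens with label $j$. These trees put load at most $L_e$ on link $e$, and every segment meets every $T_j$.

\textit{Step 5 (The node trees):} Each node $i$ independently picks one of its original $\Lambda k$ tokens, uniformly at random. Let $R_i$ be a spanning tree of the union of that token's path from Lemma~\ref{lem:tokens} and its segment. Then $R_i$ contains $i$ and meets every $T_j$.

Every token is picked with probability $1/(\Lambda k)$. The expected number of trees $R_i$ that use link $e$ is therefore at most $2t_e+2L_e$. By \eqref{eq:chernoff}, some outcome gives a crossing system with load at most $12t_e+13L_e+2\log_2N$ on every link $e$. \hfill$\square$

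\section{Examples}

We now evaluate the bounds on some families of communication graphs. We write $\partial A$ for the set of links that leave $A$.

\subsubsection{Square lattices}
Here the logarithms can be avoided. Let $m=\lceil\sqrt k\rceil$, and divide the frequencies into $m$ classes of size at most $m$. For a frequency $j$ in class $b\in\{1,\ldots,m\}$, let $T_j$ consist of lattice row $b$ and all lattice columns with index congruent to $b$ modulo $m$. Let $R_i$ be the horizontal path of $m$ nodes that starts at $i$, or the last $m$ nodes of the row if $i$ is too close to its end.

Each $R_i$ meets a column of every residue, so this is a crossing system. A link belongs to at most $m$ trees $T_j$ and at most $2m$ trees $R_i$. Conversely, a corner square of side $\lfloor\sqrt k\rfloor$ has $2\lfloor\sqrt k\rfloor$ boundary links. For every band with full spark, \eqref{C1} and Table~1 give
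\[
\tfrac12\lfloor\sqrt k\rfloor\le q^*\le6\lceil\sqrt k\rceil ,
\]
compared with $2k$ for diffusion. By Proposition~\ref{prop:generic}(a), this holds for almost all weights on any connected processing topology, including the lattice itself.

\subsubsection{Expanders}
Suppose $|\partial A|\ge\eta\sqrt{|A|}$ whenever $|A|\le N/2$. Constant traffic $q\ge\sqrt k/\eta$ then gives $t(A)\ge\sqrt{k|A|}$ for these sets, which implies \eqref{C1} and \eqref{C2}. Together with \eqref{eq:sqrt},
\begin{equation}\label{eq:iso}
\frac{\sqrt k}{2\Delta}\le\Phi\le\Big\lceil\frac{\sqrt k}\eta\Big\rceil .
\end{equation}
In particular, $\Phi=\Theta(\sqrt k)$ on bounded-degree expanders, although constant traffic already satisfies \eqref{C1}. For generic bands, their better connectivity gives no gain in order over a lattice. On $\Delta$-regular graphs with $|\partial A|=\Omega(\Delta|A|)$, \eqref{eq:iso} gives $\Phi=\Theta(1+\sqrt k/\Delta)$. Thus degree about $\sqrt k$ is the threshold for traffic of polylogarithmic size.

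\subsubsection{A backbone with access chains}
Take a $3$-regular expander on $N/a$ nodes, where $1\le a\le k$. Extend each of its nodes to a chain of $a$ nodes. The partition into chains in \eqref{C2} gives $\Phi\ge\sqrt{ka}/6$.

For the converse, let $1\le|A|\le N/2$ and let $A_0$ be the set of backbone nodes in $A$. At most $|\partial A|$ chains are split by $A$. So both $A_0$ and its complement in the backbone have at least $|A|/a-|\partial A|$ nodes, and expansion gives $|\partial A|=\Omega(|A|/a)$. Since also $|\partial A|\ge1$, we have $|\partial A|=\Omega(\sqrt{|A|/a})$. By \eqref{eq:iso},
\[
\Phi=\Theta(\sqrt{ka}).
\]
Every exponent between $1/2$ and $1$ occurs. For $a$ of order $\sqrt k$, the cut-set bound and \eqref{eq:sqrt} both give only order $\sqrt k$, whereas $\Phi$ has order $k^{3/4}$. Sets of intermediate size in \eqref{C2} are therefore indispensable.

\section{Conclusions}

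For generic bands, the traffic needed for exact distributed adaptive learning is determined on every network, up to logarithmic terms, by a cut-set condition and a quadratic partition condition. It is attained by broadcasting and summing along crossing trees, which reproduces centralized LMS. Coding, feedback, and smooth nonlinear processing cannot improve on this by more than those terms.

Several questions remain. We do not know whether the logarithms in Theorem~\ref{thm:suf} are necessary. The trees are designed offline, and we have optimized neither their depth nor the time needed to find them. Our lower bounds concern fixed or periodic message schedules. Finally, for a very sparse processing graph we have proved only \eqref{C1}, and it is open whether the special structure of its band can be used to violate \eqref{C2}.

\section*{Appendix A\\ Proof of Proposition~\ref{prop:generic}}

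\textit{Part (a):} The passage from a large Galois group to nonvanishing minors follows Emmrich \cite{emmrich}. We first compute the group.

Treat the weights as indeterminates and put $p(\lambda)=\det(\lambda\mI-\mL)/\lambda$. We claim that $p$ has Galois group $S_{N-1}$ over the field of rational functions in the weights. Recall that the Galois group of a separable specialization of a monic polynomial embeds, as a permutation group, in that of the polynomial. Setting weights to zero, we may therefore assume that the graph is a tree. The case $N=2$ is trivial, so let $N\ge3$.

First, $p$ is irreducible. Otherwise, by Gauss's lemma, $p=fg$, where $f,g$ are monic of positive degree in $\lambda$ and polynomial in the weights. Each weight has degree one in $p$, so it occurs in exactly one factor. A factor without weights would divide $\lambda^{N-1}$, the value of $p$ at zero weights, contrary to $p(0)\ne0$. Hence there are adjacent edges whose weights $w,w'$ occur in different factors. Setting all other weights to zero turns $p$ into
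\[
\lambda^{N-3}\big(\lambda^2-2(w+w')\lambda+3ww'\big).
\]
The quadratic is irreducible, because $w^2-ww'+w'^2$ is not a square. It involves both weights, so it divides neither specialized factor. This is a contradiction.

Next, set the weight of a leaf edge to zero. Then $p$ becomes $\lambda\tilde p(\lambda)$, where $\tilde p$ belongs to the smaller tree and $\tilde p(0)\ne0$. By induction, the Galois group contains a copy of $S_{N-2}$ that fixes one root. Being transitive, it equals $S_{N-1}$.

Almost all real weight vectors are algebraically independent over $\mathbb Q$; fix one. The eigenvalues are then simple. Since $p$ is irreducible, the nonconstant eigenvectors can be scaled to have the form $\bm u(\lambda_a)$, for a single vector $\bm u$ of polynomials over the field of the weights.

Any $k$ rows of $[\mathbf 1,\bm u(\lambda_2),\ldots,\bm u(\lambda_N)]$ have rank $k$, and their first column is nonzero. So they contain a nonzero $k\times k$ minor that uses this column. A Galois automorphism maps it, up to sign, to the minor with columns $\F$, which is therefore nonzero.

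\textit{Part (b):} On the open set of weights where (a) holds, $\B$ depends smoothly on the weights. We show that this map is a submersion into the manifold of $k$-dimensional subspaces containing $\mathbf 1$. This suffices, since preimages of null sets under a submersion are null.

For $a\in\F\setminus\{1\}$ and $b\notin\F$, first-order perturbation gives
\[
\bm u_b^T\dot{\bm u}_a=\frac{\bm u_b^T\dot{\mL}\bm u_a}{\lambda_a-\lambda_b}.
\]
If the differential is not surjective, there are vectors $\bm z_a\in\B^\perp$, not all zero, with $\sum_a\bm z_a^T\dot{\mL}\bm u_a=0$ for all weight perturbations. Put $\bm\xi_i=(\bm u_a(i))_a$ and $\bm\zeta_i=(\bm z_a(i))_a$, both in $\R^{k-1}$. Then
\begin{equation}\label{eq:flex}
(\bm\zeta_i-\bm\zeta_j)^T(\bm\xi_i-\bm\xi_j)=0
\end{equation}
on every edge of the processing graph. By full spark, any $k$ of the points $\bm\xi_i$ are affinely independent.

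We finish with the standard rigidity argument for such graphs. Take the affine map that sends $\bm\xi_i$ to $\bm\zeta_i$ on the initial clique. By \eqref{eq:flex} and polarization, its linear part is skew-symmetric. Subtracting its values from all the $\bm\zeta_i$ thus preserves \eqref{eq:flex}, and the differences vanish on the clique. Inductively they vanish at each later vertex, since its $k-1$ earlier neighbors give independent constraints. So $\bm\zeta_i$ is an affine function of $\bm\xi_i$. This means that every $\bm z_a$ lies in $\B$, and hence is zero, a contradiction. \hfill$\square$

\section*{Appendix B\\ Proof of Proposition~\ref{prop:approx}}

We use two known estimates. First, $M$ real polynomials of degree at most $D$ in $p$ variables have at most $(C_0DM)^p$ sign patterns, zeros included, for an absolute constant $C_0$ \cite{warren,pollack}. Second, for a small absolute $\delta\in(0,1)$, there are at least $2^{d(n-d)}$ subspaces of dimension $d$ in $\R^n$ whose orthogonal projectors are pairwise more than $3\delta$ apart in operator norm \cite{szarek}. Applying this in $\mathbf 1^\perp$ gives at least $2^{kN/4}$ such subspaces of dimension $k$ that contain $\mathbf 1$.

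Each of them is a low-pass band. Indeed, let $\bm\Pi$ be its projector and let $\mathbf J=\mathbf 1\mathbf 1^T/N$. For small $\varepsilon>0$, the matrix $\mI-\mathbf J-\varepsilon(\bm\Pi-\mathbf J)$ has zero row sums and negative off-diagonal entries. It is thus the Laplacian of a weighted complete graph, and its first $k$ eigenvectors span the subspace.

Let $\gamma\le1$, and let $q\ge0$ be the largest integer with $1+\Delta q<\gamma\sqrt{k/\log N}$. If there is none, the claim is trivial. Consider a strategy as in the statement with traffic at most $q$, padded to exactly $q$. Define $\K_\V$ as in the proof of Theorem~\ref{thm:nec}. Zero observations force zero equilibrium estimates, so $\dim\K_\V\le k$. Every unit vector of $\B$ is within $\delta$ of $\K_\V$. Hence $\dim\K_\V=k$, and the two projectors differ by at most $\delta$.

Each $\K_{\{i\}}$ is the kernel of a square matrix of order at most $1+\Delta q$. So $\K_\V$ is a coordinate projection of the kernel of a matrix with a fixed zero pattern. This matrix has at most $n=N(1+\Delta q)\le N^2$ rows and columns, and at most $p=N(1+\Delta q)^2$ free entries.

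Choose a maximal nonsingular minor. Then choose $k$ of the kernel vectors given by Cramer's rule whose projections span $\K_\V$. There are at most $8^n$ choices. For each, the entries of the projector onto $\K_\V$ are ratios $f_{ij}/g$ of polynomials of degree $N^{O(1)}$ in the free entries, where $g>0$ is a Gram determinant.

Let $\alpha$ range over a grid of spacing at most $\delta/N$ that covers $[-1,1]$. The signs of the polynomials $f_{ij}-\alpha g$ determine the projector to within $\delta$ in operator norm. All possible projectors thus lie in $8^nN^{O(p)}=\exp(O(\gamma^2Nk))$ sets of diameter at most $\delta$. Each such set can approximate at most one of our $2^{kN/4}$ bands to within $\delta$. For small $\gamma$, some band is not approximated. \hfill$\square$

\end{document}
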